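# Markdown Pricing of Several Products Under an Unknown Parametric Demand Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $N$ products over $n$ rounds, may never raise any price, and knows only that demand belongs to a given parametric family. For one product, Jia, Li and Ravi (2023) found the worst-case regret among families with a given crossing number. For several products, $\tilde O(\sqrt n)$ regret is known when the objective is separable (Salem et al. 2021). We allow the demands to interact. We determine, up to logarithmic factors, the minimax regret of *each* real-analytic family whose near-optimal price sets are comparable to boxes. This class contains multinomial logit demand and all analytic families with strongly concave revenue. The answer is a deterministic quantity, the *trap number*, and one conservative policy attains it.

As a consequence, when optimal prices are nondegenerate and strictly below the list prices, monotonicity costs only logarithmic factors, whatever the cross effects. Otherwise cross effects matter. For degree-$k$ demand with strongly concave revenue, the worst-case regret is $\tilde\Theta(n^{2/3})$ for substitutes but $\tilde\Theta(n^{2k/(2k+1)})$ in general. Under first-order optimality these rates become $\tilde\Theta(n^{1/2})$ and $\tilde\Theta(n^{k/(k+1)})$.

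## 1. Introduction

Retailers mark down whole assortments, and a discount on one item changes the sales of the others. When demand is unknown and prices cannot be raised, this interaction creates a difficulty that a single product does not have. With one product, the highest plausible optimal price is always a safe place to wait, and at least one plausible model is content there. With two products, one plausible model may call for discounting only the first, and another for discounting only the second. Waiting is then costly under both models, and every substantial move is a permanent mistake under one of them.

A second difficulty is geometric. A decreasing price path can pass through every price of one product. In two or more dimensions it is confined to a chain, and each move puts some price vectors out of reach.

Jia, Li and Ravi (2023) sought a complexity measure that governs the regret of parametric markdown pricing. For one product they introduced the crossing number $k$, and proved regret $\Theta(\log^2 n)$ for $k=0$ and $\tilde\Theta(n^{k/(k+1)})$ for $k\ge1$. These rates describe the hardest families with a given $k$. The definition counts intersections of curves, so it does not carry over to demand surfaces. We therefore ask:

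> *Q1) Which quantity determines the minimax markdown regret of a given multi-product family?*

They also showed that monotonicity can increase the regret by a power of $n$. A seller would like to know whether this applies to her own model.

> *Q2) When is monotonicity expensive, and what role do cross effects play?*

### 1.1. Our Contributions

1. **The trap number.** We define a deterministic complexity measure for any number of products. It lower bounds the regret of every markdown policy on every family, up to a factor $O(N^2\log^3 n)$.

2. **A matching policy.** The Cautious Box policy attains the trap number up to logarithmic factors on every family satisfying Assumptions 1 and 2 (Theorem 1). This answers Q1. The key fact is that, in an analytic family, one finite chain of prices reveals as much as the whole box around it (Lemma 1). No identifiability condition is needed.

3. **The structure of the answer.** Every such family with a semialgebraic parameter set has a regret exponent (Corollary 1). On the other hand, no formula that compares a bounded number of models can replace the trap number (Proposition 2).

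4. **The price of monotonicity.** If all optimal prices are nondegenerate and strictly below the list prices, the markdown and unconstrained minimax regrets agree up to logarithmic factors, family by family (Theorem 2). For strongly concave revenue, Table 1 gives the remaining cases (Theorems 3 and 4). These results address Q2.

| Condition on the optimal prices | One product, or substitutes | $N\ge2$, arbitrary cross effects |
|---|---|---|
| First-order optimal, strictly below list | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(n^{1/2})$ |
| First-order optimal | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(n^{k/(k+1)})$ |
| None | $\tilde\Theta(n^{2/3})$ | $\tilde\Theta(n^{2k/(2k+1)})$ |

*Table 1. Worst-case markdown regret among families of polynomial demand of degree at most $k$ with strongly concave revenue. "Substitutes" means supermodular revenue.*

### 1.2. Related Work

**Monotone actions.** Chen (2021) and Jia et al. (2021) obtained regret $\tilde\Theta(n^{3/4})$ for one product with Lipschitz unimodal revenue. The closest work is Jia et al. (2023). We borrow their principle of conservatism under uncertainty, and Lemma 1 plays the role of their robust parametrization. Gupta and Kamble (2021) studied monotone decisions with finitely many candidate models. Salem et al. (2021) obtained $\tilde O(\sqrt n)$ regret with coordinatewise monotone actions, for separable smooth convex costs satisfying a Polyak–Łojasiewicz inequality. We know of no published minimax rates for markdown pricing with interacting demands.

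**Unconstrained learning.** The $\sqrt n$ rate for parametric pricing is due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Foster et al. (2021) describe the regret of general model classes by comparing a reference model with its statistical neighbors. Traps use the same idea, but also track which actions remain available.

**Techniques.** Repeatedly enlarging a safe region is familiar from safe optimization (Sui et al. 2015). Monotone ascent under supermodularity goes back to Topkis (1979). The proof of Lemma 1 adapts the Noetherian ideal method for analytic families (see Françoise and Yomdin 1997). Sontag (2002) showed that finitely many experiments suffice to distinguish analytic models. We need a quantitative version in which the experiments are totally ordered and the constant is uniform over all boxes.

## 2. Formulation and Basic Assumptions

We work with discounts $x\in\mathcal X=[0,1]^N$. The corresponding prices are $p(x)=\bar p\mathbf 1-x$, where $\bar p>1$ is the list price. A *model* is a demand function $f:\mathcal X\to\mathbb R^N$. Its revenue and its *gap* are
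$$r_f(x)=p(x)\cdot f(x),\qquad \Delta_f(x)=\max_{\mathcal X} r_f-r_f(x).$$

In round $t$ the seller posts $X_t$ and observes $f(X_t)+\xi_t$. The $\xi_t$ are independent standard Gaussian vectors. The analysis of our policy uses only their subgaussian tails.

**Definition 1 (Markdown policy and regret).** A *policy* chooses $X_t$ from past observations and an independent random seed. It is a *markdown policy* if $X_1\le\dots\le X_n$ coordinatewise. Its regret under $f$ is $\mathbb E_f\sum_{t\le n}\Delta_f(X_t)$. We write $\mathrm{Reg}^{\downarrow}_n(\mathcal F)$ for the minimax regret of markdown policies on a family $\mathcal F$, and $\mathrm{Reg}^{\rm free}_n(\mathcal F)$ for that of all policies.

Inequalities, $\vee$, $\wedge$, suprema and infima of vectors are coordinatewise. A *box* is a set $[a,b]=\{x:a\le x\le b\}$. We write $|\cdot|$ for the Euclidean norm and $\|f\|_Q=\sup_{x\in Q}|f(x)|$.

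**Assumption 1 (Analytic parametrization).** $\mathcal F=\{d(\cdot\,;\theta):\theta\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space and $d$ is real-analytic on an open set containing $\mathcal X\times\Theta$.

In particular, revenues and their first two derivatives are uniformly bounded. For $\varepsilon\ge0$, let $[L_f(\varepsilon),U_f(\varepsilon)]$ be the smallest box containing $\{x\in\mathcal X:\Delta_f(x)\le\varepsilon\}$.

**Assumption 2 (Box-shaped near-optimal sets).** There is a constant $C_1$ such that $\Delta_f\le C_1\varepsilon$ on $[L_f(\varepsilon),U_f(\varepsilon)]$ for all $f\in\mathcal F$ and $\varepsilon\ge0$.

**Proposition 1 (Examples).** *Under Assumption 1, each of the following implies Assumption 2.*

1. *The revenues are uniformly strongly concave.*
2. *Demand is multinomial logit: $f_i=e_i/(1+\sum_l e_l)$, where $e_i=\exp(\theta_i-\theta_i'p_i)$ and $\theta_i'>0$.*
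3. *For some $\sigma>0$, each $\Delta_f(x)$ is within uniform constant factors of $|x-x_f^*|^\sigma$, where $x^*_f$ maximizes $r_f$.*
4. *$N=1$ and the revenues are unimodal.*

Case 3 is the multi-product form of the sensitivity condition of Jia et al. (2023).

Throughout, $n\ge3$. The letters $c,C$ denote positive constants that may depend on $N$, $\bar p$ and the family, and may change from line to line. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors $C(\log n)^C$.

## 3. Trap Number

### 3.1. An illustrative example: two complements

Suppose that two models have quadratic gaps and optimal discounts $(\frac12,0)$ and $(0,\frac12)$. Suppose also that their demands differ by $O(|x|^k)$ near $x=0$. A seller who wants regret $R$ faces two constraints.

- **A ceiling.** While both models are plausible, neither discount may exceed about $h=\sqrt{R/n}$, because an excessive discount is paid for until the end.
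- **A floor.** Staying near $0$ costs a constant per round, so she must leave after about $R$ rounds.

She must therefore distinguish the models using about $R$ samples from $[0,h]^2$. This requires $Rh^{2k}\gtrsim1$, that is, $R\gtrsim n^{k/(k+1)}$.

In a general family both constraints move. Observations eliminate models and lift the ceiling, which makes room for more informative observations. Meanwhile the floor rises, and the information below it is lost. The trap number records whether the floor can overtake the ceiling.

### 3.2. Learning a box from a chain

The region between floor and ceiling is a box, of which a markdown policy can visit only a chain. The next lemma shows that this loses only a constant factor. For $Q=[a,b]$ and $z\in[0,1]^N$, let $Q(z)$ be the point with coordinates $a_i+(b_i-a_i)z_i$.

**Lemma 1 (A chain is as informative as a box).** *Under Assumption 1, there are constants $C_2\ge 1$, $\nu\ge0$ and points $z_1\le\dots\le z_K$ in $[\frac13,\frac23]^N$ with the following properties. For all $f,g\in\mathcal F$ and every nonempty box $Q\subseteq\mathcal X$,*
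$$\|f-g\|_Q\le C_2\max_{l\le K}\big|(f-g)(Q(z_l))\big|.\tag{1}$$
*If $Q'\subseteq Q$ is a box whose sides are at least $\lambda\in(0,1]$ times the corresponding sides of $Q$, then*
$$\|f-g\|_Q\le C_2\lambda^{-\nu}\|f-g\|_{Q'}.\tag{2}$$

The constants do not depend on the shape of $Q$. This matters because the safe discounts of different products can differ by powers of $n$.

### 3.3. Trap number of a family

Fix an integer $m\ge1$ and let $t_j=n^{j/m}$ for $j=0,\dots,m$. Take $R>0$, a model $f\in\mathcal F$, and nonempty boxes $Q_1,\dots,Q_J\subseteq\mathcal X$ with $1\le J\le m$. Define
$$\mathcal G_j=\big\{g\in\mathcal F:\ \|f-g\|_{Q_l}\le t_l^{-1/2}\text{ for all }l\le j\big\}.$$
These are the models that remain plausible under $f$ after about $t_l$ samples from each $Q_l$, $l\le j$. They determine *floors* and *ceilings*
$$a_0=0,\qquad a_j=a_{j-1}\vee\sup_{g\in\mathcal G_j}L_g(R/t_j),\qquad b_j=\inf_{g\in\mathcal G_j}U_g(R/n).$$

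**Definition 2 (Trap number).** The tuple $(f,Q_1,\dots,Q_J)$ is a *trap of size $R$* if

- **(T1)** $[a_{j-1},b_j]\subseteq Q_j$ for every $j\le J$, and
- **(T2)** $a_J\not\le b_J$.

Let $\mathsf T_m(\mathcal F,n)$ be the supremum of the sizes of traps, or $0$ if there is none. The *trap number* $\mathsf T(\mathcal F,n)$ is its value at $m=\lceil\log n\rceil$.

Condition (T1) says that what the boxes reveal never permits the seller to leave them. Condition (T2) says that she eventually has no acceptable discount for some product. A trap of size $R$ is also a trap of every smaller size, and $\mathsf T_m\le n\sup_{f,x}\Delta_f(x)$.

## 4. The Minimax Regret of a Family

**Theorem 1 (Characterization).** *Under Assumptions 1 and 2, for $1\le m\le\lceil\log n\rceil$,*
$$\frac{\mathsf T_m(\mathcal F,n)}{14\,m^3N^2}\ \le\ \mathrm{Reg}^\downarrow_n(\mathcal F)\ \le\ C\,n^{1/m}(\log n)^C\,\big(1+\mathsf T_m(\mathcal F,n)\big).$$
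*In particular,*
$$1+\mathrm{Reg}^\downarrow_n(\mathcal F)=\tilde\Theta\big(1+\mathsf T(\mathcal F,n)\big).$$
*The same $C$ works for every subfamily of $\mathcal F$. The lower bound holds for every family of continuous demand functions.*

### 4.1. The Cautious Box Policy

The policy takes a target regret $R\ge1$ as input. It runs in $m$ *stages*, each made of several *phases*. Its parameters are
$$\Lambda=2\big\lceil m(N\log_2(2n)+1)\big\rceil+2,\qquad \varepsilon_j=\frac{1}{2C_2^2(3\Lambda)^\nu\sqrt{t_j}},\qquad n_j=\big\lceil 2N\varepsilon_j^{-2}\log(2Nn^2)\big\rceil.$$

> **Algorithm 1: The Cautious Box (CB) Policy**
>
> Start with $\mathcal C=\mathcal F$ and $x=\hat a=0$. At all times, let $\hat b=\mathbf 1\wedge\big(\inf_{g\in\mathcal C}U_g(R/n)+\frac1n\mathbf 1\big)$.
>
> For stage $j=1,\dots,m$:
>
> 1. *Explore.* Let $w=\hat b-x$ and $B=[x,x+w/\Lambda]$. Post $B(z_1),\dots,B(z_K)$ in order, for $n_j$ rounds each. Set $x\leftarrow x+w/\Lambda$.
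> 2. *Eliminate.* Remove from $\mathcal C$ every model that is more than $\varepsilon_j$ away from the empirical mean demand at one of these points.
> 3. *Repeat if the ceiling jumped.* If Step 2 raised some $\hat b_i$ by more than $w_i$, return to Step 1.
> 4. *Advance.* Set $\hat a\leftarrow\hat a\vee\big(\sup_{g\in\mathcal C}L_g(R/t_j)-\frac1n\mathbf 1\big)$ and $x\leftarrow x\vee\hat a$.
>
> Post $x$ in all remaining rounds. Do so immediately if $\mathcal C$ becomes empty or $x\not\le\hat b$.

A phase is one pass through Steps 1–3. The policy stops when the horizon ends.

The policies of Jia et al. (2023) move to the ceiling. CB instead moves only when the floor requires it, and spends a fraction $1/\Lambda$ of its room on each experiment. It thus keeps room in every product for later joint experiments.

### 4.2. Regret Analysis of the CB Policy

We outline the argument here and give the details in Appendix B.1.

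Each repetition of Step 1 nearly doubles the room in some product, so a stage has $O(N\log n)$ phases. In the last phase of a stage the ceiling moves little. By Lemma 1, the policy has then learned the demand on the entire box between its floor and its *new* ceiling. The boxes it generates therefore satisfy (T1).

If $R>\mathsf T_m$, these boxes cannot also satisfy (T2), so the policy can always advance. Assumption 2 then bounds the gap in stage $j$ by $O(R/t_{j-1})$, while the stage lasts $\tilde O(t_j)$ rounds.

Keeping $m$ fixed in Theorem 1 gives the following consequence.

**Corollary 1 (Every family has a regret exponent).** *Suppose that Assumptions 1 and 2 hold and $\Theta$ is semialgebraic. Then there is $\rho\in[0,1)$ such that $1+\mathrm{Reg}^\downarrow_n(\mathcal F)=n^{\rho+o(1)}$.*

### 4.3. Lower Bound

Given a trap, every price path must cross a ceiling or fall behind a floor. Until it first does so, it stays in the boxes $Q_j$. The model responsible for the violated constraint is therefore still plausible, and the policy has high regret under that model. Appendix C.1 makes this precise.

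The argument may use different models for different stages and products. The next result shows that their number cannot be bounded.

**Proposition 2 (Boundedly many models do not suffice).** *There is a two-product family satisfying Assumptions 1 and 2 with the following property. For every $M\ge1$ and all large $n$, it contains $M+2$ models on which the minimax markdown regret is $\tilde\Omega(n^{1/3})$, while on every proper subset of them it is $\tilde O(n^{1/3-1/(12M)})$.*

## 5. The Price of Monotonicity

We now evaluate the trap number. We use two standard conditions.

- **(G) Quadratic growth.** Each $r_f$ has a unique maximizer $x_f^*$, and $\Delta_f(x)\ge\mu|x-x_f^*|^2$ for a constant $\mu>0$.
- **(F) First-order optimality.** $\nabla r_f(x_f^*)=0$ for each $f$.

Uniform strong concavity implies (G). Under Assumption 1, conditions (G) and (F) together give case 3 of Proposition 1. Jia et al. (2023) assume (F). It fails when the seller would prefer to charge more than the list price for some product.

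**Theorem 2 (Monotonicity is nearly free below the list prices).** *Suppose that Assumption 1, (G) and (F) hold, and that every coordinate of every $x_f^*$ is positive. Then*
$$\mathrm{Reg}^{\rm free}_n(\mathcal F)\le\mathrm{Reg}^\downarrow_n(\mathcal F)=\tilde O\big(1+\mathrm{Reg}^{\rm free}_n(\mathcal F)\big),$$
*and both regrets are $\tilde O(\sqrt n)$.*

Among analytic families satisfying (G) and (F), a polynomial separation from unconstrained pricing thus requires a model under which some product should not be discounted at all. When such models are present, cross effects become important.

**Theorem 3 (Upper bounds).** *Suppose that Assumption 1 holds and the revenues are uniformly strongly concave. Let $\alpha=\frac12$ if (F) holds, and $\alpha=1$ otherwise.*

1. *If $\partial_i\partial_l r_f\ge0$ for all $i\ne l$ and all $f$, then $\mathrm{Reg}^\downarrow_n(\mathcal F)=\tilde O(n^{2\alpha/(2\alpha+1)})$.*
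2. *If all demands are polynomials of degree at most $k$, where $k\ge1$, then $\mathrm{Reg}^\downarrow_n(\mathcal F)=\tilde O(n^{2k\alpha/(2k\alpha+1)})$.*

**Theorem 4 (Matching lower bounds).** *Fix $k\ge1$ and a sufficiently large $\bar p$. Each rate in Table 1 is attained by a family of the corresponding type whose demands are positive and decreasing in their own prices.*

The exponent $k/(k+1)$ of Jia et al. (2023) therefore reappears for a new reason. With one product, strong concavity reduces it to $1/2$. With two products it survives strong concavity, because the seller cannot tell which product to discount.

Three matters remain open. We do not determine the logarithmic factors, so our results do not distinguish $\log n$ from $\log^2 n$. We do not bound the running time of CB, which optimizes over the plausible set. Finally, we have no matching upper bound without Assumption 2.

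## Appendix A. Omitted Proofs in Sections 2 and 3

### A.1. Proof of Proposition 1

It suffices to find nonnegative quasi-convex functions $\phi_i$ such that $\Delta_f(x)$ is within uniform constant factors of $\sum_i\phi_i(x_i)$. Indeed, each endpoint of the $i$-th side of $[L_f(\varepsilon),U_f(\varepsilon)]$ is the $i$-th coordinate of a point with gap at most $\varepsilon$. So $\phi_i\le C\varepsilon$ at both endpoints, and hence between them. Summing over $i$ gives Assumption 2.

In case 1, take $\phi_i(y)=-\partial_ir_f(x_f^*)(y-x^*_{f,i})+(y-x^*_{f,i})^2$. The first term is nonnegative on $[0,1]$ by optimality. Taylor's theorem gives the comparison.

In case 2, let $r^*=\max r_f$ and $\psi_i(p_i)=(p_i-r^*)e_i$. Then
$$\Delta_f=\frac{r^*-\sum_i\psi_i(p_i)}{1+\sum_ie_i}.$$
The numerator has minimum zero, so it equals $\sum_i(\max\psi_i-\psi_i)$, with maxima over the price range. Each $\psi_i$ is unimodal, and the denominator lies in $[1,C]$.

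In case 3, take $\phi_i(y)=|y-x^*_{f,i}|^\sigma$. In case 4, take $\phi_1=\Delta_f$. ∎

### A.2. Proof of Lemma 1

We use two classical facts. The ring of germs of real-analytic functions at a point is a Noetherian local ring (Ruiz 1993). In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal $I$ satisfies $\bigcap_j(I+\mathfrak m^j)=I$. The latter is Krull's intersection theorem (Matsumura 1986, §8).

**Step 1: a chain on which no nonzero analytic function vanishes.** Let
$$\Gamma=\Big\{\tfrac13\mathbf 1+(\tau_1,\dots,\tau_N):\ 0<\tau_1\le\tfrac13,\ \ \tau_{i+1}=e^{-1/\tau_i}\Big\}.$$
This is a totally ordered subset of $[\frac13,\frac23]^N$. We claim that each nonzero convergent power series $P(\tau_1,\dots,\tau_i)$ satisfies $|P|\ge\tau_i^A$ along this curve, for some $A$ and all small $\tau_1$.

Write $P=\tau_i^q\,(G(\tau_1,\dots,\tau_{i-1})+\tau_iH)$ with $G\neq0$. If $i=1$, then $G$ is a nonzero constant. If $i>1$, then by induction $|G|$ is at least a power of $\tau_{i-1}$. In both cases $\tau_i=o(|G|)$, so eventually $|P|\ge\tau_i^{q+1}$. This proves the claim.

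Consequently, an analytic function on a connected neighborhood of $[0,1]^N$ that vanishes on $\Gamma$ is identically zero.

**Step 2: a local version of (1).** We treat the box as part of the parameter. Let $\Omega$ be the compact set of all $\omega=(\theta,\theta',a,b)$ with $\theta,\theta'\in\Theta$ and $a\le b$ in $\mathcal X$. Let $F(z;\omega)$ be one coordinate of $d(Q(z);\theta)-d(Q(z);\theta')$, where $Q=[a,b]$.

Fix $(z_0,\omega_0)\in[0,1]^N\times\Omega$. The function $F$ is analytic on the product of an open box $\mathcal Z\supset[0,1]^N$ and a neighborhood of $\omega_0$. Let $\mathcal O$ be the ring of germs at $\omega_0$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by all $F(z;\cdot)$ with $z\in\Gamma$. Since $\mathcal O$ is Noetherian, the points of some finite set $\Gamma_0\subset\Gamma$ already generate $I$.

Fix $j\ge1$. The vector space $\mathcal O/(I+\mathfrak m^j)$ is finite-dimensional. The class of $F(z;\cdot)$ in it depends linearly on finitely many Taylor coefficients at $\omega_0$, so it is an analytic function of $z\in\mathcal Z$. This function vanishes on $\Gamma$, and hence on $\mathcal Z$ by Step 1.

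Let $F_j(z;\cdot)$ be the Taylor polynomial of $F(z;\cdot)$ at $\omega_0$ of degree less than $j$. We have shown that, for all $z\in\mathcal Z$, it lies in the space of polynomials of degree less than $j$ that belong to $I+\mathfrak m^j$. Its coordinates in a basis of this space are analytic in $z$.

Now let $\mathcal O'$ be the ring of germs at $(z_0,\omega_0)$, with maximal ideal $\mathfrak n$. The previous paragraph gives $F_j\in I\mathcal O'+\mathfrak n^j$. Also $F-F_j\in\mathfrak n^j$. Since $j$ is arbitrary, Krull's theorem gives $F\in I\mathcal O'$. Thus, near $(z_0,\omega_0)$,
$$F(z;\omega)=\sum_{z'\in\Gamma_0}c_{z'}(z,\omega)\,F(z';\omega)$$
with bounded coefficients $c_{z'}$.

**Step 3: compactness.** Cover $[0,1]^N\times\Omega$ by finitely many such neighborhoods, for each of the $N$ coordinates of demand. The union of the corresponding sets $\Gamma_0$ is a finite subset of $\Gamma$, and hence a chain. This proves (1).

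If the sides of $Q'$ are at least $\frac23$ times those of $Q$, then $Q'$ contains every $Q(z_l)$. So $\|f-g\|_Q\le C_2\|f-g\|_{Q'}$ in this case. In general, $Q$ is reached from $Q'$ by $\lceil\log_{3/2}(1/\lambda)\rceil$ such enlargements. This gives (2) with $\nu=\log_{3/2}C_2$. ∎

## Appendix B. Details of the Upper Bounds

### B.1. Proof of the upper bound in Theorem 1

Run CB with $R=1+\mathsf T_m(\mathcal F,n)$, so that no trap of size $R$ exists. Let $f$ be the true model.

By the Gaussian tail bound, each empirical mean in stage $j$ is within $\varepsilon_j$ of its expectation with conditional probability at least $1-n^{-2}$. At most $n$ means are computed. We assume that all are this accurate, which changes the regret by $O(1)$. Then $f\in\mathcal C$ throughout.

Let $\hat a_j,\hat b_j,\mathcal C_j$ be the values at the end of stage $j$, with $\hat a_0=0$. Put $Q_j=[\hat a_{j-1},\hat b_j]$. Let $\mathcal G_j,a_j,b_j$ be the objects that Section 3.3 associates with $f$ and these boxes. After $P$ phases in total, write $\pi=(1-1/\Lambda)^P$. We prove by induction that
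$$\hat a\le x,\qquad \hat b-x\ge\pi(\hat b-\hat a),\qquad \hat b-\hat a\ge\tfrac1n\mathbf 1.\tag{3}$$
This holds initially.

**A phase preserves (3).** Step 1 multiplies $\hat b-x$ by $1-1/\Lambda$. Step 2 adds the same nonnegative vector to $\hat b-x$ and to $\hat b-\hat a$.

**There are few phases.** Within a stage, no coordinate of $(\hat b-x)/\pi$ decreases from one phase to the next. In every phase except the last, some coordinate at least doubles. By (3), each coordinate starts at $1/n$ or more. While $P\le\Lambda/2$ we have $\pi\ge\frac12$, so each coordinate is at most $2$.

Among the first $\Lambda/2$ phases, each stage therefore has at most $N\log_2(2n)+1$. By the choice of $\Lambda$, the total never reaches $\Lambda/2$. So $\pi\ge\frac12$ always.

**The policy learns all of $Q_j$.** Consider the last phase of stage $j$, and let $\hat b$ be the ceiling at its start. By (3), $\hat b-\hat a_{j-1}\le2w$. By Step 3, $\hat b_j-\hat b\le w$. Hence $B\subseteq Q_j$, and the sides of $B$ are at least $1/(3\Lambda)$ times those of $Q_j$.

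Every $g\in\mathcal C_j$ is within $2\varepsilon_j$ of $f$ at the points $B(z_l)$. By (1) and (2),
$$\|f-g\|_{Q_j}\le 2C_2^2(3\Lambda)^\nu\varepsilon_j=t_j^{-1/2}.$$
The sets $\mathcal C_j$ decrease, so $\mathcal C_j\subseteq\mathcal G_j$.

**Step 4 preserves (3).** The inclusions $\mathcal C_l\subseteq\mathcal G_l$ give, for all $l\le j$,
$$\hat a_l\le 0\vee(a_l-\tfrac1n\mathbf 1),\qquad \hat b_l\ge\mathbf 1\wedge(b_l+\tfrac1n\mathbf 1).\tag{4}$$
So $(f,Q_1,\dots,Q_j)$ satisfies (T1). It is not a trap, and therefore $a_j\le b_j$. Together with (4), this yields $\hat b_j-\hat a_j\ge\frac1n\mathbf 1$.

Step 4 replaces $\hat b_j-x$ by $(\hat b_j-x)\wedge(\hat b_j-\hat a_j)$, which is at least $\pi(\hat b_j-\hat a_j)$. This completes the induction.

**Regret.** Call the rounds after stage $m$ stage $m+1$. For $j\ge2$, every discount $X$ posted in stage $j$ lies between $\hat a_{j-1}$ and the current ceiling. Since $f\in\mathcal C$ and $t_{j-1}\le n$,
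$$L_f(R/t_{j-1})-\tfrac1n\mathbf 1\le X\le U_f(R/t_{j-1})+\tfrac1n\mathbf 1.$$
Assumption 2 and Lipschitz continuity give $\Delta_f(X)\le C_1R/t_{j-1}+C/n\le CR/t_{j-1}$. The last bound also holds for $j=1$, since gaps are bounded.

Stage $j\le m$ lasts at most $\Lambda Kn_j\le C(\log n)^Ct_j$ rounds. It therefore costs at most $C(\log n)^Cn^{1/m}R$. Stage $m+1$ costs at most $CR$. Summing proves the bound. All constants used are inherited by subfamilies. ∎

### B.2. Proof of Corollary 1

We use the following result of van den Dries (1986). Suppose that a positive function of a real variable $n$ is first-order definable from real arithmetic and analytic functions restricted to compact boxes. Then it is asymptotic to $cn^q$ as $n\to\infty$, for some $c>0$ and rational $q$.

For fixed $m$, a trap is specified by boundedly many real numbers, and Definition 2 is a first-order condition on them. So $1+\mathsf T_m(\mathcal F,n)\sim c_mn^{\rho_m}$ for some $\rho_m\geq0$. By Theorem 1, all limit points of $\log(1+\mathrm{Reg}_n^\downarrow)/\log n$ lie in $[\rho_m,\rho_m+1/m]$. Since $m$ is arbitrary, the limit $\rho$ exists.

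To see that $\rho<1$, sample each point of the chain in $[0,h]^N$ for $\tilde O(h^{-2\nu-2})$ rounds. Pick a model $g$ within $h^{\nu+1}$ of all the empirical means. With probability at least $1-1/n$, the true model $f$ qualifies, and Lemma 1 gives $\|f-g\|_{\mathcal X}\le Ch$. Then post $h\mathbf 1\vee x$, where $x$ maximizes $r_g$. The regret is $\tilde O(h^{-2\nu-2}+nh)$. Take $h=n^{-1/(2\nu+3)}$. ∎

### B.3. The shape of a trap

In the rest of Appendix B, Assumptions 1 and 2 and condition (G) hold. We take $m=\lceil\log n\rceil$, so that $t_j\le et_{j-1}$. By Theorem 1 and the remark after Definition 2, it suffices to bound the size $R$ of traps with $1\le R\le n$.

Let $\alpha=\frac12$ under (F), and $\alpha=1$ otherwise. There is $c_0\in(0,\frac12]$ such that, for all $g\in\mathcal F$, $x,y\in\mathcal X$ and $\varepsilon>0$,
$$\Delta_g(y)\le c_0\varepsilon\ \text{ and }\ |x-y|_\infty\le c_0\varepsilon^\alpha\quad\Longrightarrow\quad\Delta_g(x)\le\varepsilon.\tag{5}$$
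For $\alpha=1$ this follows from Lipschitz continuity. Under (F) it holds because $\Delta_g(x)$ is comparable to $|x-x_g^*|^2$.

Given a trap of size $R$, define
$$s_j=\sqrt{R/t_j},\qquad \delta_j=c_0(R/t_j)^\alpha,\qquad h=\delta_m,\qquad y_j=\inf_{g\in\mathcal G_j}x_g^*.$$
The points $y_j$ are nondecreasing in $j$. Each coordinate of the infimum is attained, because $\mathcal G_j$ has a compact parameter set and the unique maximizer is continuous in the parameter. Also $h\le\delta_j$ and $h\le s_j$.

**Lemma 2 (Shape of a trap).** *There is $j^*\le J$ such that the following hold, with $y=y_{j^*}$, $s=s_{j^*}$ and $\mathcal G=\mathcal G_{j^*}$.*

- *(a) For $j\le j^*$, the box $Q_j$ contains $\mathcal X\cap[y_j-\delta_j\mathbf 1,\ y_j+h\mathbf 1]$.*
- *(b) For $j\le j^*$ and $g\in\mathcal G_j$, we have $|x_g^*-y_j|\le Cs_j$.*
- *(c) There are $g,g'\in\mathcal G$ with $\Delta_g(y)>c_0s^2$ and $\Delta_g(x^*_{g'})\ge cs^2$.*

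*Proof.* Let $j^*$ be the first $j$ for which some $g\in\mathcal G_j$ has $\Delta_g(y_j)>c_0s_j^2$. If there were no such $j$, we would have $a_J\le y_J\le b_J$, contradicting (T2).

(a) For $j<j^*$ and $g\in\mathcal G_j$, (5) gives $L_g(R/t_j)\le0\vee(y_j-\delta_j\mathbf 1)$. The right side is nondecreasing in $j$. So $a_{j-1}\le0\vee(y_j-\delta_j\mathbf 1)$ for all $j\le j^*$. Applying (5) at each $x_g^*$ gives $b_j\ge\mathbf 1\wedge(y_j+h\mathbf 1)$. Now use (T1).

(b) For $j=1$ this holds because $s_1\ge e^{-1/2}$. For $j\ge2$ we have $y_{j-1}\le y_j\le x_g^*$. By (G) and the choice of $j^*$, $\mu|x_g^*-y_{j-1}|^2\le c_0s_{j-1}^2\le ec_0s_j^2$.

(c) The model $g$ exists by the choice of $j^*$. For each $i$, choose $g_i\in\mathcal G$ whose optimum has the same $i$-th coordinate as $y$. Let $\varepsilon=\max_i\Delta_g(x^*_{g_i})$. Then $y\in[L_g(\varepsilon),U_g(\varepsilon)]$, so $c_0s^2<C_1\varepsilon$. Take $g'$ to be a maximizing $g_i$. ∎

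Since gaps are bounded, (c) implies $s\le C$. Since $x^*_{g'}$ maximizes $r_{g'}$, it also implies
$$cs^2\le\Delta_g(x^*_{g'})\le|r_g-r_{g'}|(x_g^*)+|r_g-r_{g'}|(x^*_{g'}).\tag{6}$$
Finally, any two members of $\mathcal G$ differ by at most $2s/\sqrt R$ on $Q_{j^*}$. By (a), this box contains a cube of side $h$ with a vertex at $y$.

### B.4. Proof of Theorem 3

**Part 1.** Take $g$ and $g_i$ as in the proof of Lemma 2(c). Consider a product $i$ for which the $i$-th coordinate of $y$ is less than $1$. We have $y\le x^*_{g_i}$, with equality in coordinate $i$. Supermodularity and optimality give
$$\partial_ir_{g_i}(y)\le\partial_ir_{g_i}(x^*_{g_i})\le0.$$

Let $c'\in(0,1]$. Apply a finite difference of length $c'h$ to $r_g-r_{g_i}$ inside the cube. Second derivatives are bounded and $h\le s$, so
$$\partial_ir_g(y)\le\gamma:=\frac{Cs}{c'h\sqrt R}+Cc's.$$

The vector $v=x_g^*-y$ is nonnegative, and it vanishes in the coordinates where $y$ equals $1$. Strong concavity yields
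$$c_0s^2<\Delta_g(y)\le\nabla r_g(y)\cdot v-c|v|^2\le\gamma\sqrt N|v|-c|v|^2\le C\gamma^2.$$
For a small enough constant $c'$, this forces $R\le Ch^{-2}$. Since $h=c_0(R/n)^\alpha$, we get $R\le Cn^{2\alpha/(2\alpha+1)}$.

**Part 2.** By scaling and equivalence of norms, a polynomial of degree at most $k$ that is bounded by $1$ on the cube is bounded by $C(1+|x-y|/h)^k$ at any $x$. Apply this to $g-g'$ at the two optima, which lie within $Cs$ of $y$. Then (6) gives
$$cs^2\le C(s/h)^k\,s/\sqrt R.$$
Hence $R\le Cs^{2k-2}h^{-2k}\le Ch^{-2k}$, and so $R\le Cn^{2k\alpha/(2k\alpha+1)}$. ∎

### B.5. Proof of Theorem 2

We need a standard two-point bound, in the style of Broder and Rusmevichientong (2012).

**Lemma 3 (Two-point bound).** *Let $f,g$ satisfy (G), and put $\delta=|x_f^*-x_g^*|$. Suppose that $\delta^2\ge cR/n$ and $|f-g|^2\le C(\Delta_f+\delta^2)/R$ on $\mathcal X$. Then $\mathrm{Reg}^{\rm free}_n(\{f,g\})=\Omega(R)$.*

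*Proof.* Let $c'=\min\{c,1/(2C)\}$ and $T=\lceil c'R/\delta^2\rceil\le n$. Suppose that a policy has regret at most $c'R$ under $f$. The KL divergence between the laws of its first $T-1$ observations is then at most $\frac{C}{2R}(c'R+(T-1)\delta^2)\le\frac12$.

By Pinsker's inequality, the two laws of $(X_1,\dots,X_T)$ are within $\frac12$ in total variation. Moreover $\Delta_f+\Delta_g\ge\mu\delta^2/2$ everywhere. So the two regrets sum to at least $T\mu\delta^2/4\ge\mu c'R/4$. ∎

By compactness, there is $\eta>0$ such that $x_g^*\ge\eta\mathbf 1$ for all $g$. Consider a trap with reference model $f$, and let $j\le j^*$. By Lemma 2(a), $Q_j$ contains a cube of side $\min\{\eta,c_0s_j\}$ with top vertex $y_j$.

Let $B_j=\{x\in\mathcal X:|x-x_f^*|_\infty\le As_j\}$. For a large constant $A$, we have $B_1=\mathcal X$, and by Lemma 2(b) each $B_j$ contains the corresponding cube. The sides of the cube are at least a constant fraction of those of $B_j$. By (2), every $g\in\mathcal G$ satisfies $\|f-g\|_{B_j}\le Cs_j/\sqrt R$.

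For $x\in\mathcal X$, apply this with the largest $j\le j^*$ such that $x\in B_j$. Since $s_j\le\sqrt e\,s_{j+1}$, we obtain
$$|f-g|(x)\le C\,\big(|x-x_f^*|+s\big)/\sqrt R\qquad\text{for all }g\in\mathcal G.\tag{7}$$

Combining (6), (7) and Lemma 2(b) gives $cs^2\le Cs/\sqrt R$. Since $s^2\ge R/n$, it follows that $R\le C\sqrt n$.

By Lemma 2(c) and (F), two members of $\mathcal G$ have optima at least $cs$ apart. One of them has its optimum at least $cs/2$ from $x_f^*$. By (7) and (G), this model and $f$ satisfy the hypotheses of Lemma 3. So $R\le C\,\mathrm{Reg}^{\rm free}_n(\mathcal F)$. Both claims now follow from Theorem 1. ∎

## Appendix C. Details of the Lower Bounds

### C.1. Proof of the lower bound in Theorem 1

Fix a trap of size $R$ and a markdown policy. Let $\tau_j=\lceil t_j/(2m)\rceil$, so that $\tau_0=1$. For $j=1,\dots,J$ in turn, apply the following checks to the price path.

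- *Ceiling checks.* For $t=\tau_{j-1},\dots,\tau_j$ in order, check that $X_t\le b_j$.
- *Floor check.* Then check that $X_{\tau_j}\ge\sup_{g\in\mathcal G_j}L_g(R/t_j)$.

If all checks passed, monotonicity would give $a_J\le X_{\tau_J}\le b_J$, contradicting (T2). So some check always fails. Let $S$ be the round of the first failure.

Classify the first failure by its stage $j$, a violated coordinate $i$, and its kind. There are at most $2mN$ classes, so one of them has probability at least $1/(2mN)$ under $f$. Failures are strict inequalities. Choosing $g\in\mathcal G_j$ that nearly attains the relevant infimum or supremum, we obtain an event $E$ with $\mathbb P_f(E)\ge0.99/(2mN)$, of one of two forms:

- the first failure is a ceiling check of stage $j$, and $X_{S,i}>U_{g,i}(R/n)$; or
- the first failure is the floor check of stage $j$, and $X_{S,i}<L_{g,i}(R/t_j)$.

**The event $E$ is costly under $g$.** In the first case, $\Delta_g(X_t)>R/n$ for all $t\ge S$, and there are at least $n/2$ such rounds. In the second case, $\Delta_g(X_t)>R/t_j$ for all $t\le\tau_j$. Either way, the gaps under $g$ sum to at least $R/(2m)$ on $E$.

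**The event $E$ is not rare under $g$.** On $E$, each round $t<S$ satisfies $\tau_{l-1}\le t<\tau_l$ for some $l\le j$. The earlier checks and (T1) place $X_t$ in $[a_{l-1},b_l]\subseteq Q_l$. For each $l$ there are at most $t_l/(2m)$ such rounds. Writing $v_t=(f-g)(X_t)$, we obtain $\sum_{t<S}|v_t|^2\le\frac12$ on $E$.

The likelihood ratio of $f$ to $g$ after $t$ observations is
$$Z_t=\exp\sum_{u\le t}\Big(v_u\cdot\xi_u+\tfrac12|v_u|^2\Big),$$
where $\xi_u$ is the noise under $f$. Under $f$, the process $Z_t\exp(-\sum_{u\le t}|v_u|^2)$ is a martingale with mean one. Moreover, $S-1$ is a bounded stopping time at which $E$ is determined. Hence $\mathbb E_f[\mathbf 1_EZ_{S-1}]\le e^{1/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_f(E)^2\le\mathbb E_f[\mathbf 1_EZ_{S-1}]\cdot\mathbb E_f[\mathbf 1_E/Z_{S-1}]\le e^{1/2}\,\mathbb P_g(E).$$
Thus $\mathbb P_g(E)\ge1/(7m^2N^2)$, and the regret under $g$ is at least $R/(14m^3N^2)$. ∎

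### C.2. Proof of Theorem 4

Let $\bar p\ge3$. For $\beta\in[0,1]^N$, define the linear demand $d^\beta_i(x)=\bar p/2-\beta_i+x_i/2$. Its revenue is $\beta\cdot x-\frac12|x|^2$ plus a constant. For large $\bar p$, all demands below are positive and decreasing in their own prices.

**The rates $n^{k/(k+1)}$ and $n^{2k/(2k+1)}$, for $k,N\ge2$.** Let $\beta=(1,1,0,\dots,0)$ and $w=(\frac13,\frac23,0,\dots,0)$. Let $\varphi(u)=(1-u/\bar p)u^k$. This function is convex on $[0,1]$, because
$$\varphi''(u)=ku^{k-2}\big(k-1-(k+1)u/\bar p\big)\ge0.$$
For $\zeta\in\{\frac12,\frac14\}$, define
$$f(x)=d^\beta(x)-\frac\gamma{\bar p}(w\cdot x)^k\,w,\qquad\text{where }\gamma=\frac{3(1-\zeta)}{\varphi'(\zeta/3)}>0.$$
The coefficient $\gamma$ stays bounded as $\bar p$ grows.

Up to a constant, the revenue is $\beta\cdot x-\frac12|x|^2-\gamma\varphi(w\cdot x)$, which is strongly concave. Its gradient at $(\zeta,0,\dots,0)$ is $(0,2\zeta-1,0,\dots,0)$. So this point is $x_f^*$, and
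$$\Delta_f(x)\ge(1-2\zeta)x_2+\tfrac12|x-x_f^*|^2.\tag{8}$$

Let $g$ be obtained from $f$ by exchanging products 1 and 2. For $\zeta=\frac12$, the family $\{f,g\}$ satisfies (F), and we set $\alpha=\frac12$. For $\zeta=\frac14$, we set $\alpha=1$.

Let $R=cn^{2k\alpha/(2k\alpha+1)}$ and $h=2(R/n)^\alpha$, with $n$ large. Let $J$ be the first index with $t_J\ge200R$, and let every $Q_j$ equal $[0,h]^2\times[0,1]^{N-2}$. For small $c$,
$$t_J\|f-g\|_{Q_j}^2\le CRh^{2k}\le1,$$
so $\mathcal G_J=\{f,g\}$.

By (8) and symmetry, the first two coordinates of each $b_j$ are at most $h$. This gives (T1). Also by (8), $a_{J,1}\ge\zeta-\frac1{10}>h$, which gives (T2). Theorem 1 yields regret $\tilde\Omega(R)$.

**The rate $n^{2/3}$.** Start from $d^0$, and replace the demand for product 1 by $\bar p+(1\pm1/\bar p)x_1$. Both revenues are separable and strongly concave. With the plus sign, the optimal discount of product 1 is at least $\frac38$. With the minus sign, the gap is at least $x_1$. The two demands differ by at most $x_1$.

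The preceding trap now applies, with $f$ the plus model, $k=\alpha=1$ and $Q_j=[0,h]\times[0,1]^{N-1}$.

**The rate $n^{1/2}$.** This is the usual uninformative-price construction. Let $f=d^{\mathbf 1/2}$. Let $g_\theta$ add $\theta(x_1-\frac12)$ to the demand for product 1, for $\theta$ in a small interval $[0,\theta_0]$. All revenues are separable, with interior optima.

The optimum moves by a distance of order $\theta$, and $|f-g_\theta|^2\le2\theta^2\Delta_f$. Apply Lemma 3 with $\theta=n^{-1/4}$ and $R=\sqrt n$.

The last two constructions cover the left column of Table 1, its top row, and the case $k=1$. ∎

### C.3. Proof of Proposition 2

Let $N=2$. Given a revenue function $r$ and a *signal* $v$, consider the demand
$$\frac{r(x)}{p_1+p_2}(1,1)+v(x)\,(p_2,-p_1).$$
Its revenue is $r$. The difference of the two observed demands, divided by $p_1+p_2$, is an unbiased Gaussian observation of $v(x)$.

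We take $r(x)=2+x_1+\beta x_2$ and $v(x)=\gamma+\gamma'x_2(1-x_1)$, with $\beta,\gamma,\gamma'\in[-1,1]$. This family is analytic. Its gaps are sums of monotone functions of single coordinates, so it satisfies Assumption 2 by Appendix A.1.

Let $R=n^{1/3}$ and $\lambda=R^{1/(2M)}$. Put $w_q=\lambda^{q-M-1}$ for $1\le q\le M+1$, and $T_q=(Rw_{q+1})^2$ for $0\le q\le M$. Then $T_0=R$ and $T_M=R^2$. For a small constant $c$, choose the following models.

| Model | Slope $\beta$ | Signal $v$ |
|---|---|---|
| $f$ | $3R/n$ | $0$ |
| $g_*$ | $-3R/n$ | $c\,x_2(1-x_1)$ |
| $g_q$, for $1\le q\le M$ | $-R/(nw_q)$ | $c\,T_q^{-1/2}$ |

**The whole set is hard.** Take $m=\lceil\log n\rceil$. Let $q(j)$ be the least $q\in\{1,\dots,M\}$ with $t_j\le T_q$, or $M+1$ if there is none. For $j=1,\dots,m$, set
$$Q_j=\big[\max\{0,1-R/t_{j-1}\},\,1\big]\times[0,w_{q(j)}].$$

On $Q_j$, the revenues of $g_*$ and of every $g_q$ with $q\ge q(j)$ differ from $r_f$ by $O(R/n)=o(n^{-1/2})$. The signal of such a $g_q$ satisfies $t_jv^2\le c^2$. The signal of $g_*$ satisfies
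$$t_jv^2\le\frac{c^2e^2R^2w_{q(j)}^2}{\max\{R,t_j\}}\le\frac{c^2e^2R^2w_{q(j)}^2}{T_{q(j)-1}}=c^2e^2.$$
For small $c$ and large $n$, the set $\mathcal G_j$ therefore contains $g_*$ and all $g_q$ with $q\ge q(j)$.

It follows that $b_{j,2}\le w_{q(j)}$. Also $a_{j,1}\ge1-R/t_j$, so (T1) holds. Finally, $f$ gives $a_{m,2}\ge\frac23$, while $g_*$ gives $b_{m,2}\le\frac13$. This is a trap of size $R$, and Theorem 1 gives regret $\tilde\Omega(n^{1/3})$.

**Every proper subset is easier.** Put $R'=R/\sqrt\lambda=n^{1/3-1/(12M)}$. Suppose first that $g_q$ is omitted. Use the following policy, in which each test errs with probability at most $1/n$.

1. Post $(1-R'/T_{q-1},\,0)$ for $CT_{q-1}\log n$ rounds. The signal is at least $cT_{q-1}^{-1/2}$ under $g_1,\dots,g_{q-1}$, and at most half of that under the other models. If one of the former is detected, post $(1,0)$ until the end.
2. Otherwise raise $x_2$ to $w_{q+1}/\sqrt\lambda$ and sample for the same number of rounds. The signal of $g_*$ is now exactly $cT_{q-1}^{-1/2}$, so this tests for $g_*$.
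3. Raise $x_1$ to $1$ and sample for $CT_M\log n$ rounds. This tests for $g_{q+1},\dots,g_M$. Raise $x_2$ to $1$ only if no test has detected anything.

Product 1 contributes $O(R'\log n)$ to the regret. Product 2 contributes nothing under $g_1,\dots,g_{q-1}$, and at most $3R'$ under $g_*,g_{q+1},\dots,g_M$. Under $f$ it contributes $O(T_M\log n\cdot R/n)=O(\log n)$.

If $g_*$ is omitted, start at $(1,0)$ and use only the last test, which then detects every $g_q$. If $f$ is omitted, $(1,0)$ is optimal for all remaining models. In every case the regret is $\tilde O(R')$. ∎
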